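\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\NN}{\mathcal{NN}}

\title{Deep Hedging without Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing

\begin{abstract}
We give a short, self-contained proof of the approximation theorem of
Buehler, Gonon, Teichmann and Wood: in their market with frictions, the least
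risk achievable by neural network strategies converges to the least risk
achievable by all admissible strategies.

An induction with one subtraction per step shows that every strategy is
exactly a neural network strategy, for any bounded non-constant activation
function. This replaces both the universal approximation theorem and the
continuity argument of the original proof. No regularity of costs, constraints
or risk measure is needed.

The same lemma yields their theorem on approximating convex risk measures,
without its continuity hypothesis on the penalty function.
\end{abstract}

\maketitle

\noindent\textbf{Key words and phrases:} deep hedging, market frictions,
convex risk measures, neural networks, interpolation, finite differences.\\
\textbf{MSC 2010 Classification: 91G60, 41A05}

\section{Introduction}

Transaction costs and trading limits make optimal hedges hard to compute. The
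\emph{deep hedging} method of Buehler, Gonon, Teichmann and Wood \cite{BGTW}
therefore searches only among strategies whose positions are outputs of neural
networks. The main theoretical result of that article says that nothing is
lost in the limit: the optimal risk $\pi^M(X)$ over the $M$-th class of
networks tends to the true optimal risk $\pi(X)$
\cite[Proposition~4.9]{BGTW}. A companion result approximates the risk measure
itself by means of networks \cite[Theorem~4.13]{BGTW}. Both are stated on a
finite probability space, for a bounded non-constant activation function.

The original proof approximates a nearly optimal strategy in $L^1$ by Hornik's
universal approximation theorem \cite{Hornik}, which rests on duality and
Fourier analysis. It then extracts a pointwise convergent subsequence and
carries the limit through the constraints, the costs and the risk measure,
using a continuity or semi-continuity property of each.

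Here the strategy is instead reproduced exactly, so that there is no limit to
carry through. The whole task is to build a network which is non-zero at one
given point and zero at finitely many others. We create the zeros one at a
time, by subtracting from each other two copies of the current network that
agree at the next point. The network survives at the given point for a simple
reason: \emph{a bounded function cannot have a constant non-zero increment.}

The resulting proof of the hedging theorem quotes no outside result. For the
companion theorem we use one textbook fact, that a finite convex function on
$\R^N$ has a subgradient at every point.

\subsection{Related literature}

The hedging theorem is recalled, in the same finite setting, in
\cite[Proposition~2.1]{HTZ}. Recent density results for neural strategies in
continuous time include \cite{AS} and \cite{KLS}. Infinite sample spaces,
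which \cite{BGTW} mention in a footnote, call for genuine approximation and
are not treated here.

That networks can interpolate finite data is classical; see \cite{Ito},
\cite{HB} and \cite[Section~5]{Pinkus99}. Interpolation can be deduced from
universal approximation, as in \cite[Section~9.1]{PZ}, but this leaves the work
inside the quoted theorem. The interpolation theorems closest to our needs
place other conditions on the activation function: a limit at one of
$\pm\infty$ in \cite{HB}, and continuity in \cite[Theorem~5.1]{Pinkus99}.
Constantinescu and Popescu \cite[Section~2.1]{CP} cover locally integrable
functions that are not almost everywhere polynomial. They project the data to
a line, assume a linear dependence, mollify, differentiate, and solve a
Vandermonde system. Lemma~\ref{lem:interp} below needs none of these steps and
covers every bounded non-constant function, measurable or not.

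The ingredients of that lemma are old. Building an interpolant from functions
that vanish at all nodes but one is Lagrange's idea. Eliminating terms one at
a time by difference operators is a standard device for functional equations,
and in particular for sums of ridge functions; see \cite{BP} and
\cite{Pinkus13}. The contribution of this note is to combine the two into a
direct proof of the theorems of \cite{BGTW}. The convexity arguments in
Section~\ref{subsec:general} are standard in the theory of risk measures, for
which see \cite[Chapter~4]{FS}.

\subsection{Outline}

Sections~\ref{sec:setting} and~\ref{sec:hedging} recall the market and the
hedging problem. All proofs are in Section~\ref{sec:nets}: first the
interpolation lemma, then the hedging theorem, and finally the theorem on risk
measures.

\section{Setting: A finite market with frictions}\label{sec:setting}

We follow the setting of \cite{BGTW}. Let $\Omega=\{\omega_1,\ldots,\omega_N\}$,
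let $\Fc$ be its power set, and let $\P$ be a probability measure giving
positive mass to each point. Write $\Xc$ for the space of real functions on
$\Omega$. At each date $0=t_0<\dots<t_n=T$ one observes an $\R^r$-valued random
variable $I_k$. The history $\bar I_k:=(I_0,\ldots,I_k)$ generates the
$\sigma$-field $\Fc_k$, so being $\Fc_k$-measurable means being a function of
$\bar I_k$. The prices of the hedging instruments form an adapted
$\R^d$-valued process $S$.

\subsubsection*{Trading strategies}
Let $\Hc^u$ be the set of all adapted $\R^d$-valued processes
$\delta=(\delta_k)_{k=0,\ldots,n-1}$, with the convention
$\delta_{-1}=\delta_n=0$. Constraints are described by $\Fc_k$-measurable
random maps $H_k\colon\R^{d(k+1)}\to\R^d$, which act on a strategy through the
recursion
\[
 (H\circ\delta)_k:=
 H_k\big((H\circ\delta)_0,\ldots,(H\circ\delta)_{k-1},\delta_k\big).
\]
The set of admissible strategies is $\Hc:=\{H\circ\delta:\delta\in\Hc^u\}$.

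\subsubsection*{Gains and costs}
Given adapted cost functions $c_k\colon\R^d\to[0,\infty)$, put
\[
 (\delta\cdot S)_T:=\sum_{k=0}^{n-1}\delta_k\cdot(S_{k+1}-S_k),
 \qquad
 C_T(\delta):=\sum_{k=0}^{n}c_k(\delta_k-\delta_{k-1}).
\]
In \cite{BGTW} it is also assumed that $H_k$ is continuous, that $c_k$ is
upper semi-continuous, and that both vanish at $0$. We do not need these
assumptions.

\section{The hedging problem under a convex risk measure}\label{sec:hedging}

\begin{definition}
A \emph{convex risk measure} is a convex function $\rho\colon\Xc\to\R$ which
is monotone, meaning $\rho(X)\le\rho(Y)$ for $X\ge Y$, and cash-invariant,
meaning $\rho(X+c)=\rho(X)-c$ for $c\in\R$.
\end{definition}

Fix such a $\rho$. For a position $X\in\Xc$ and $\delta\in\Hc^u$, the risk that
remains after trading according to $H\circ\delta$ is
\[
 R_X(\delta):=\rho\big(X+((H\circ\delta)\cdot S)_T-C_T(H\circ\delta)\big).
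\]
The optimal risk is
\begin{equation}\label{eq:pi}
 \pi(X):=\inf_{\delta\in\Hc}\rho\big(X+(\delta\cdot S)_T-C_T(\delta)\big)
 =\inf_{\delta\in\Hc^u}R_X(\delta),
\end{equation}
where the equality holds by the definition of $\Hc$. The value $-\infty$ is
allowed. If $\pi(0)$ is finite, then so is every $\pi(X)$, because
$\pi(X)\ge\pi(0)-\max X$. In that case a liability $Z\in\Xc$ has the
\emph{indifference price} $p(Z):=\pi(-Z)-\pi(0)$.

\section{Representing hedging strategies by neural networks}\label{sec:nets}

Fix a bounded non-constant function $\sigma\colon\R\to\R$.

\subsection{Exact interpolation by neural networks}

\begin{definition}
A \emph{neural network} is a composition
$W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_1$ of affine maps
$W_i$ between Euclidean spaces, with $\sigma$ acting on each coordinate. It is
\emph{shallow} if $L=2$. The networks from $\R^{d_0}$ to $\R^{d_1}$ form the
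set $\NN_{\infty,d_0,d_1}$.
\end{definition}

In particular, every finite sum $\sum_j v_j\,\sigma(\ell_j(z))$ with
$v_j\in\R^{d_1}$ and affine $\ell_j\colon\R^{d_0}\to\R$ is a shallow network
in $z$.

\begin{lemma}\label{lem:interp}
Let $K\subset\R^{d_0}$ be finite. Every map $f\colon K\to\R^{d_1}$ is the
restriction of a shallow network.
\end{lemma}

\begin{proof}
Fix $x\in K$. We show by induction on $Y\subset K\setminus\{x\}$ that there is
a finite sum
\begin{equation}\label{eq:G}
 G(z,t)=\sum_j a_j\,\sigma\big(t+\ell_j(z)\big),
 \qquad z\in\R^{d_0},\ t\in\R,
\end{equation}
with $a_j\in\R$ and $\ell_j$ affine, such that $G(z,\cdot)\equiv0$ for all
$z\in Y$, while $G(x,\cdot)$ is not constant.

For $Y=\emptyset$ take $G(z,t)=\sigma(t)$. Suppose that $G$ works for $Y$, and
let $y\ne x$ be a further point. Choose $h\in\R$ with $c:=G(x,h)-G(x,0)\ne0$
and an affine function $\ell$ with $\ell(y)=0$ and $\ell(x)=h$. Then
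\[
 \widetilde G(z,t):=G\big(z,t+\ell(z)\big)-G(z,t)
\]
is again of the form \eqref{eq:G}. It vanishes for $z\in Y$, where both terms
are zero, and for $z=y$, where they cancel. If
$\widetilde G(x,t)=G(x,t+h)-G(x,t)$ were constant in $t$, its value would be
$c$. Then $G(x,mh)=G(x,0)+mc$ for all $m\in\N$, which is impossible because
$\sigma$, and hence $G$, is bounded. So $\widetilde G$ works for $Y\cup\{y\}$.

Now take $G$ for $Y=K\setminus\{x\}$ and choose $t$ with $G(x,t)\ne0$. The
function $e_x(z):=G(z,t)/G(x,t)$ equals $1$ at $x$ and $0$ on the rest of $K$.
Thus $\sum_{x\in K}f(x)\,e_x$ is a shallow network that agrees with $f$ on $K$.
\end{proof}

\subsection{Optimal hedging by neural network strategies}

For each $d_0,d_1$, let $(\NN_{M,d_0,d_1})_{M\in\N}$ be any increasing sequence
of sets with union $\NN_{\infty,d_0,d_1}$. The semi-recurrent strategies of
\cite{BGTW} and their optimal risk are
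\begin{gather*}
 \Hc_M:=\big\{\delta\in\Hc^u:\ \delta_k=F_k(\bar I_k,\delta_{k-1}),\
 F_k\in\NN_{M,r(k+1)+d,d},\ 0\le k<n\big\},\\
 \pi^M(X):=\inf_{\delta\in\Hc_M}R_X(\delta),
\end{gather*}
with $\inf\emptyset=+\infty$. The following theorem contains
\cite[Proposition~4.9]{BGTW}.

\begin{theorem}\label{thm:main}
We have $\bigcup_{M\in\N}\Hc_M=\Hc^u$. Consequently, for every $X\in\Xc$,
\[
 \lim_{M\to\infty}\pi^M(X)=\pi(X).
\]
\end{theorem}

\begin{proof}
Let $\delta\in\Hc^u$. Each $\delta_k$ is a function of $\bar I_k$, which takes
finitely many values. By Lemma~\ref{lem:interp} there is a network $F_k$ with
$\delta_k=F_k(\bar I_k)$. Giving zero weights to $d$ additional inputs, we
regard $F_k$ as a network in $(\bar I_k,\delta_{k-1})$. For large $M$ each of
these $n$ networks lies in its class $\NN_{M,r(k+1)+d,d}$, so that
$\delta\in\Hc_M$. Hence the sets $\Hc_M$ increase to $\Hc^u$, and by
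\eqref{eq:pi}
\[
 \lim_{M\to\infty}\pi^M(X)=\inf_{M}\,\inf_{\delta\in\Hc_M}R_X(\delta)
 =\inf_{\delta\in\Hc^u}R_X(\delta)=\pi(X).\qedhere
\]
\end{proof}

In particular, if $\pi(0)$ is finite, the network prices $\pi^M(-Z)-\pi^M(0)$
converge to $p(Z)$. The next three remarks record by-products of the argument.

\begin{remark}
No property of $R_X$ was used. The theorem therefore holds for every objective
function on $\Hc^u$, including the expected loss of \cite[Remark~3.4]{BGTW}
and non-convex criteria such as value at risk.
\end{remark}

\begin{remark}
By the proof of Lemma~\ref{lem:interp}, the functions $\sigma\circ\ell$ with
$\ell$ affine span $\R^K$, so $|K|$ of them form a basis. Hence $N$ hidden
nodes suffice for each $F_k$, and each node needs at most $rn$ input weights,
one bias and $d$ output weights. Suppose that the $M$-th class consists of the
networks with at most $M$ non-zero weights and biases, as in the first example
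of \cite[Remark~4.3]{BGTW}. Then $\Hc_M=\Hc^u$ and $\pi^M=\pi$ as soon as
$M\ge N(rn+d+1)$.
\end{remark}

\begin{remark}
The experiments in \cite{BGTW} use the unbounded activation function
$\sigma(t)=\max(t,0)$. The construction in Lemma~\ref{lem:interp} works for it
too, if one takes $h=1$ at every step. The zeros are created as before, and
after $m$ steps
\[
 G(x,t)=\sum_{i=0}^m(-1)^{m-i}\binom mi\sigma(t+i),
\]
so that $G(x,1-m)=1$. Thus Theorems~\ref{thm:main} and~\ref{thm:risk} also hold
for this $\sigma$.
\end{remark}

\subsection{Extension to the approximation of risk measures}
\label{subsec:general}

The \emph{minimal penalty} of a probability measure $\Q$ on $\Omega$ is
\[
 \alpha(\Q):=\sup_{Y\in\Xc}\big(\E_\Q[-Y]-\rho(Y)\big)\in(-\infty,\infty].
\]
Let $\mathcal Q_M$ be the set of probability measures whose density with
respect to $\P$ is $\exp(F(\bar I_n))$ for some $F\in\NN_{M,r(n+1),1}$. The
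network approximation of $\rho$ in \cite{BGTW} is
\[
 \rho^M(X):=\sup_{\Q\in\mathcal Q_M}\big(\E_\Q[-X]-\alpha(\Q)\big),
\]
with $\sup\emptyset=-\infty$. The following is \cite[Theorem~4.13]{BGTW},
without the hypothesis that the penalty depends continuously on the
log-density.

\begin{theorem}\label{thm:risk}
Suppose that
\begin{itemize}
\item[(i)] $\alpha(\Q_0)<\infty$ for some probability measure $\Q_0$
equivalent to $\P$,
\item[(ii)] $\Fc_n=\Fc$.
\end{itemize}
Then $\lim_{M\to\infty}\rho^M(X)=\rho(X)$ for every $X\in\Xc$.
\end{theorem}

\begin{proof}
Fix $X$ and put
\[
 \Phi(\Q):=\E_\Q[-X]-\alpha(\Q)=\inf_{Y\in\Xc}\big(\rho(Y)+\E_\Q[Y-X]\big).
\]
As an infimum of affine functions, $\Phi$ is concave, and taking $Y=X$ gives
$\Phi\le\rho(X)$.

By (ii), the log-density of any $\Q\sim\P$ is a function of $\bar I_n$. By
Lemma~\ref{lem:interp} it equals $F(\bar I_n)$ for some network $F$. So the
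sets $\mathcal Q_M$ increase to the set of all probability measures
$\Q\sim\P$, and $\rho^M(X)$ increases to $\sup_{\Q\sim\P}\Phi(\Q)$. It remains
to show that this supremum is at least $\rho(X)$.

The finite convex function $\rho$ on $\Xc\cong\R^N$ has a subgradient $-q$ at
$X$, that is,
\begin{equation}\label{eq:sub}
 \rho(Y)+\sum_{i=1}^N q_i\,(Y-X)(\omega_i)\ge\rho(X)
 \qquad\text{for all }Y\in\Xc.
\end{equation}
Taking $Y=X+1_{\{\omega_i\}}$ gives $q_i\ge0$ by monotonicity. Taking $Y=X\pm1$
gives $\sum_iq_i=1$ by cash-invariance. So $q$ defines a probability measure
$\Q^*$, and \eqref{eq:sub} says that $\Phi(\Q^*)\ge\rho(X)$. For $0<s<1$ the
measure $(1-s)\Q^*+s\Q_0$ is equivalent to $\P$, and concavity yields
\[
 \Phi\big((1-s)\Q^*+s\Q_0\big)\ge(1-s)\rho(X)+s\,\Phi(\Q_0).
\]
Since $\Phi(\Q_0)$ is finite by (i), letting $s\downarrow0$ completes the
proof.
\end{proof}

\end{document}
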